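# Sharp Error Bounds for the Low-Rank Squared Smith Method for Stein Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of the low-rank squared Smith method for $X-AXB^T=EF^T$ is estimated in the spectral norm and in exact arithmetic. Each of $A$ and $B$ is assumed to satisfy a resolvent bound on a circle enclosing its spectrum, or a bound on its numerical radius. We determine the exact worst case, over all dimensions and ranks, of the tail of Smith's series and of the amplification of one truncation error. The resulting estimate has a faster rate than that of Benner, El Khoury and Sadkane, holds whenever the assumed bounds guarantee convergence, and corrects their truncation term. When $A$ and $B$ have the same nonnormality parameter, the worst tail for a right-hand side of given rank is also found, up to absolute constants. Upper bounds are derived for the residual and for the restarted method.

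**Key words.** Stein equation; squared Smith iteration; low-rank truncation; resolvent bound; operator radius.

## 1 Introduction

The Stein equation

$$X-AXB^T=EF^T,\tag{1}$$

with real $n\times n$ matrices $A,B$ and real $n\times p$ matrices $E,F$, defines the Gramians of discrete-time systems and arises in control and model reduction. If the product of the spectral radii of $A$ and $B$ is less than one, then $X=\sum_{t\ge0}A^tEF^T(B^t)^T$. The squared Smith method [14] forms the sum $X_k$ of the first $2^k$ terms in $k$ steps. Its large-scale versions [2, 9, 13] store the iterates in factored form and truncate them after each step.

Suppose that $A$ and $B$ are nonzero, that their spectra lie inside the circles $|z|=\rho_a$ and $|z|=\rho_b$, and that, in the spectral norm,

$$\max_{|z|=\rho_a}\|(zI-A)^{-1}\|\le C_a,\qquad \max_{|z|=\rho_b}\|(zI-B)^{-1}\|\le C_b .\tag{2}$$

For $\rho_a\rho_b<1$, the main estimate of Benner, El Khoury and Sadkane [2, Proposition 3] for the computed iterate $\hat X_k$ is

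$$\|X-\hat X_k\|\le\frac{C_aC_b\|EF^T\|}{1-\rho_a\rho_b}(\rho_a\rho_b)^{2^k+1}+\mu_k,\tag{3}$$

where $\mu_k$ accounts for the truncations.

Our aim is to find the best estimate that these data permit. Put

$$\kappa_a=1+\rho_aC_a,\quad r_a=\rho_a-\frac1{C_a},\quad \kappa_b=1+\rho_bC_b,\quad r_b=\rho_b-\frac1{C_b},\quad \omega=r_ar_b.\tag{4}$$

Let $d_j$ be the norm of the matrix discarded at step $j$. For $\rho_a\rho_b\le1$, our main result (Proposition 4) gives

$$\|X-\hat X_k\|\le\theta_k\|EF^T\|+d_k+\sum_{j=1}^{k-1}(1+\theta_j)d_j,\qquad \theta_j=\kappa_a\kappa_b\,\omega^{2^j}.\tag{5}$$

The first term is attained by the error $X-X_k$ of the untruncated iteration, already for $p=1$. Each factor $1+\theta_j$ is attained by $X_k-\hat X_k$ for a single truncation, with $p$ unrestricted. We also find the exact constants in the whole range $\omega<1$, beyond which the series may diverge. In that range we obtain a further bound that makes use of a small rank $p$.

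Parts of (5) can be reached by known means. Bounds for the inverse Stein operator in terms of the radius of stability are given in [16], and the passage from resolvent bounds to decay is studied for semigroups in [8]. Parseval's identity removes the denominator in (3), but leaves the rate $\rho_a\rho_b$.

The rate $\omega$ comes from dilation theory. Condition (2) says that $A/r_a$ is a $\kappa_a$-contraction in the sense of Sz.-Nagy and Foiaş [15, Section I.11], so that $\|A^t\|\le\kappa_ar_a^t$. Summing term by term gives

$$\|X-X_k\|\le\frac{\kappa_a\kappa_b}{1-\omega}\,\omega^{2^k}\|EF^T\|.\tag{6}$$

The similarity theorem of Okubo and Ando [11] leads to the same constant. Its recent refinement [7] gains nothing for functions that vanish at the origin, as the tail does. For bounded numerical radii, the solution of Crouzeix's conjecture, see [10], again gives the factor $2$ per matrix, which is (6) with $\kappa_a=\kappa_b=2$.

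We show that the constant in (6) is never optimal. For $\rho_a\rho_b\le1$ the factor $1/(1-\omega)$ can be dropped. For fixed $p$, $\kappa_a$, $\kappa_b$ and $\omega\to1$, the factor $\kappa_a\kappa_b$ can be replaced by $1+o(1)$, as for normal matrices. The proofs start from a factorization of the kind found by Ando [1] and Durszt [4]. The examples are weighted shifts, following Crabb [3] and Eckstein and Rácz [6]. Norms of individual orbits were studied in [3, 5]. To our knowledge, the exact bounds for sums along orbits, their dependence on the rank, and the resulting truncation estimates are new.

Section 2 describes the iteration and proves the bounds for orbits. The error and the residual are estimated in Section 3, where sharpness is also established. Restarts are treated in Section 4. Section 5 contains examples, one of which shows that the bound on $\mu_k$ printed in [2] is false. Section 6 concludes.

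## 2 Low-rank approximation and sums along orbits

### 2.1 The truncated squared Smith iteration

Write $\mathcal T(Y)=AYB^T$, so that $X_k=\sum_{t<2^k}\mathcal T^t(EF^T)$. A truncated iteration has the form

$$\hat X_0=EF^T,\qquad \hat X_j=\big(I+\mathcal T^{2^{j-1}}\big)\hat X_{j-1}-D_j,\qquad d_j=\|D_j\|.\tag{7}$$

Unless a rule is named, the matrices $D_j$ are arbitrary. Two rules are of interest.

*Truncation of the factors.* This is the method of [2, (21)–(24)], with the Arnoldi bases multiplied out. Starting from $Z_0^E=E$ and $Z_0^F=F$, form

$$M_j^E=(Z_{j-1}^E,\ A^{2^{j-1}}Z_{j-1}^E),\qquad M_j^F=(Z_{j-1}^F,\ B^{2^{j-1}}Z_{j-1}^F).$$

Let $V_j^E$ and $V_j^F$ contain equally many leading right singular vectors of these matrices. Let $P_j^E$ and $P_j^F$ be the orthogonal projectors onto their ranges. The number of vectors is such that $M_j^E(I-P_j^E)$ and $M_j^F(I-P_j^F)$ have norm less than $\mathrm{tol}_j$. Set

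$$Z_j^E=M_j^EP_j^EV_j^F,\qquad Z_j^F=M_j^FV_j^F,\qquad \hat X_j=Z_j^E(Z_j^F)^T.$$

Then

$$D_j=M_j^E(I-P_j^F)(M_j^F)^T+M_j^E(I-P_j^E)P_j^F(M_j^F)^T.\tag{8}$$

In particular, $d_j$ is at most the quantity $\delta_j=(\|S_j^E\|+\|S_j^F\|)\mathrm{tol}_j+\mathrm{tol}_j^2$ of [2], where $S_j^E$ and $S_j^F$ hold the retained singular values.

*Truncation of the product.* The singular values of $(I+\mathcal T^{2^{j-1}})\hat X_{j-1}$ below a threshold $\tau_j$ are deleted, so that $d_j<\tau_j$. If $B=A$ and $F=E$, this is the first rule with $\tau_j=\mathrm{tol}_j^2$.

Since $\prod_{l=j}^{k-1}(I+\mathcal T^{2^l})=\sum_{i<2^{k-j}}\mathcal T^{i2^j}$, the recursion (7) gives

$$X_k-\hat X_k=\sum_{j=1}^k\ \sum_{i=0}^{2^{k-j}-1}\mathcal T^{i2^j}D_j.\tag{9}$$

Thus the tail and the truncation errors are both sums of powers of $\mathcal T$ along arithmetic progressions.

### 2.2 Matrices with a resolvent bound

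For $\kappa\ge2$ and $r>0$, let $\mathcal C(\kappa,r)$ be the set of real square matrices $A$, of any order, with spectral radius at most $r$ and such that $T=A/r$ satisfies

$$\kappa I-(\kappa-1)(zT+\bar zT^T)+(\kappa-2)T^TT\succeq0,\qquad |z|=1.\tag{10}$$

For $\kappa=2$ this means that the numerical radius of $A$ is at most $r$.

For $\kappa>2$ it is condition (2), with the parameters (4). Indeed, Parseval's identity gives $\rho_a^2C_a^2\ge\sum_{t\ge0}\rho_a^{-2t}\|A^tu\|^2$ for unit vectors $u$. As $A\ne0$, we have $\kappa_a>2$ and $r_a>0$. Every eigenvalue $\lambda$ satisfies $C_a\ge1/(\rho_a-|\lambda|)$, that is, $|\lambda|\le r_a$. Finally, multiplying

$$(\rho_a\bar zI-A)^*(\rho_a\bar zI-A)-C_a^{-2}I\succeq0$$

by $C_a/r_a$ gives (10), and this step is reversible.

On $[0,\kappa]$ define

$$\phi(s)=\frac{\kappa-s}{1+(\kappa-2)s},\qquad G(s)=s\,\phi(s).$$

The function $\phi$ maps $[0,\kappa]$ onto itself and $\phi(\phi(s))=s$. Hence $G(\phi(s))=G(s)$. For every real $\eta$, expansion shows that

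$$\eta(2-\kappa\eta)s+(1-\eta)^2G(s)=1-\frac{\big(1-(1-(\kappa-1)\eta)s\big)^2}{1+(\kappa-2)s}.\tag{11}$$

At $\eta=0$ the fraction is a convex function of $s$. Therefore $G$ is concave and $0\le G\le G(1)=1$.

The next lemma is a form of the factorization of [1, 4]. We include a proof in the normalization needed here.

**Lemma 1.** *A real matrix $A$ belongs to $\mathcal C(\kappa,r)$ if and only if $A=rH^{1/2}W\phi(H)^{1/2}$ for complex matrices $H,W$ with $0\preceq H\preceq\kappa I$ and $\|W\|\le1$. In that case $A^T\in\mathcal C(\kappa,r)$.*

*Proof.* Let $T=A/r$. For Hermitian $S$, consider the inequality

$$y^*(\kappa I-S)y-2(\kappa-1)\operatorname{Re}y^*Tx+(\kappa-2)\|Tx\|^2+x^*Sx\ge0\quad\text{for all }x,y\in\mathbb C^n.\tag{12}$$

Suppose that $0\preceq S\preceq\kappa I$ and put $H=\phi(S)$. We minimize over $y$ in an eigenbasis of $S$, using

$$\frac{(\kappa-1)^2}{\kappa-s}-(\kappa-2)=\frac1{\phi(s)},\qquad 0\le s<\kappa.$$

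It follows that (12) holds exactly when, for all $x$, the vector $Tx$ lies in the range of $H$ and $\|(H^{1/2})^\dagger Tx\|\le\|S^{1/2}x\|$. This is equivalent to $T=H^{1/2}WS^{1/2}$ with $\|W\|\le1$.

Let $A\in\mathcal C(\kappa,r)$. By the matrix Fejér–Riesz theorem [12], a matrix trigonometric polynomial of degree at most one that is positive semidefinite on $|z|=1$ equals $(P-zQ)^*(P-zQ)$ there, for some square matrices $P,Q$. Applied to (10), this yields

$$P^*Q=(\kappa-1)T,\qquad P^*P+Q^*Q=\kappa I+(\kappa-2)T^*T.$$

With $S=\kappa I-P^*P\preceq\kappa I$, the left side of (12) is $\|Py-Qx\|^2$. Take $y=\xi Tx$ with $\xi=1-1/\kappa$. Then (12) gives $S\succeq\xi^2T^*ST+T^*T/\kappa\succeq\xi^2T^*ST$. Since $(\xi T)^t\to0$, iteration gives $S\succeq0$, and the factorization follows.

Conversely, the factorization implies (12) with $S=\phi(H)$, and $y=\bar zx$ gives (10). It also implies

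$$T^t=H^{1/2}W_tS^{1/2},\qquad W_t=(Wg)^{t-1}W,\qquad g=G(H)^{1/2},\qquad t\ge1.\tag{13}$$

As $\|g\|\le1$, we have $\|T^t\|\le\kappa$, so the spectral radius of $T$ is at most one. Lastly, $T^T=T^*=S^{1/2}W^*\phi(S)^{1/2}$ is a factorization of the same form. ∎

The factorization reduces the norms along an orbit to a sequence of free scalar parameters.

**Lemma 2.** *(a) If $A\in\mathcal C(\kappa,r)$ and $\|u\|=1$, there are $s_1,s_2,\ldots\in[0,\kappa]$ such that*

$$\|A^tu\|^2\le r^{2t}\kappa\,s_t\prod_{i=1}^{t-1}G(s_i),\qquad t\ge1.\tag{14}$$

*(b) Let $s_0=0$ and let $s_1,\ldots,s_\ell\in[0,\kappa]$ be arbitrary. On the coordinate vectors $e_0,\ldots,e_\ell$ define*

$$Ae_0=0,\qquad Ae_t=r\sqrt{\phi(s_{t-1})s_t}\;e_{t-1}.$$

*Then $A\in\mathcal C(\kappa,r)$, and $\|(A^T)^te_0\|^2$ equals the right side of (14) for $1\le t\le\ell$.*

*Proof.* With the notation of (13), put $w_t=W_tS^{1/2}u$. Then $T^tu=H^{1/2}w_t$, $\|w_1\|^2\le\kappa$ and $w_{t+1}=Wgw_t$. Choose $s_t\in[0,\kappa]$ with $w_t^*Hw_t=s_t\|w_t\|^2$. Jensen's inequality gives

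$$\|w_{t+1}\|^2\le w_t^*G(H)w_t\le G(s_t)\|w_t\|^2,$$

which proves (a). In (b), $A^T$ has the form of Lemma 1, with $H=\operatorname{diag}(s_0,\ldots,s_\ell)$ and $W$ the forward shift. Multiplying the weights and using $\phi(0)=\kappa$ gives the equality. ∎

If the orbit is observed in only $p$ directions, its excess over $r^t$, relative to $r^t$, is square summable.

**Lemma 3.** *Let $A\in\mathcal C(\kappa,r)$, let $\|u\|=1$, and let the real matrix $U$ have $p$ orthonormal columns. There are $\beta_t\ge0$ such that*

$$\|U^TA^tu\|\le r^t(1+\beta_t)\quad(t\ge1),\qquad \Big(\sum_{t\ge1}\beta_t^2\Big)^{1/2}\le\kappa+\sqrt{\kappa p}.$$

*Proof.* Put $\Delta=(I-g^2)^{1/2}$ in (13). We have $W_{t+1}=WgW_t$ and $W_{t+1}^*=W^*gW_t^*$. Hence $\|\Delta W_ty\|^2\le\|W_ty\|^2-\|W_{t+1}y\|^2$, and likewise for the adjoints. Summation gives

$$\sum_{t\ge1}\|\Delta W_ty\|^2\le\|y\|^2,\qquad \sum_{t\ge1}\|\Delta W_t^*y\|^2\le\|y\|^2.$$

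For $1\le s\le\kappa$, identity (11) with $\eta=0$ gives

$$\sqrt{\kappa(1-G(s))}=\frac{\sqrt\kappa\,(s-1)}{\sqrt{1+(\kappa-2)s}}\ge\frac{s-1}{\sqrt s}\ge\sqrt s-1.$$

Thus, on $[0,\kappa]$, we can write $\sqrt s=\min(\sqrt s,1)+\psi(s)\sqrt{\kappa(1-G(s))}$ with $0\le\psi\le1$. Since $G(S)=G(H)$, there are Hermitian contractions $J_1,\ldots,J_4$ with

$$H^{1/2}=J_1+\sqrt\kappa\,J_2\Delta,\qquad S^{1/2}=J_3+\sqrt\kappa\,\Delta J_4.$$

Consequently

$$T^t=J_1W_tJ_3+\sqrt\kappa\,J_1W_t\Delta J_4+\sqrt\kappa\,J_2\Delta W_tS^{1/2}.$$

We may therefore take

$$\beta_t=\sqrt\kappa\,\|\Delta W_t^*J_1U\|_F+\sqrt\kappa\,\|\Delta W_tS^{1/2}u\|,$$

where $\|\cdot\|_F$ is the Frobenius norm. The two sequences on the right have $\ell^2$ norms at most $\sqrt{\kappa p}$ and $\kappa$. ∎

### 2.3 Sums along arithmetic progressions

From now on we assume that

$$A\in\mathcal C(\kappa_a,r_a),\qquad B\in\mathcal C(\kappa_b,r_b),\qquad \omega=r_ar_b<1.$$

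The last condition cannot be weakened, because the scalars $A=r_a$ and $B=r_b$ belong to these classes. Let $G_a$ and $G_b$ be the function $G$ for $\kappa_a$ and $\kappa_b$. For $0\le q<1$ define

$$K(q)=\max_{0\le s\le\kappa_a,\ 0\le s'\le\kappa_b}\ \frac{\sqrt{\kappa_a\kappa_b\,ss'}}{1-q\sqrt{G_a(s)G_b(s')}}.\tag{15}$$

This maximum is explicit in two cases. With $q_*=(1-1/\kappa_a)(1-1/\kappa_b)$,

$$K(q)=\kappa_a\kappa_b\qquad\text{if }q\le q_*,\tag{16}$$

$$K(q)=\frac{\kappa}{(1-\sqrt q)\big(2-\kappa(1-\sqrt q)\big)}\qquad\text{if }\kappa_a=\kappa_b=\kappa\text{ and }q\ge q_*.\tag{17}$$

To prove (16), take $\eta=1/\kappa$ in (11), which gives $s/\kappa+(1-1/\kappa)^2G(s)\le1$. Apply this for $\kappa_a$ and $\kappa_b$. The Cauchy–Schwarz inequality yields

$$\sqrt{ss'/(\kappa_a\kappa_b)}+q_*\sqrt{G_a(s)G_b(s')}\le1.$$

Hence $K(q)\le\kappa_a\kappa_b$, and this value is taken at $(s,s')=(\kappa_a,\kappa_b)$.

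For (17), take $\eta=1-\sqrt q\le1/\kappa$. The same argument gives $\eta(2-\kappa\eta)\sqrt{ss'}+q\sqrt{G(s)G(s')}\le1$. Equality holds at $s=s'=1/(1-(\kappa-1)\eta)$, which lies in $[1,\kappa]$.

Under (2), we have $r_a=\rho_a(\kappa_a-2)/(\kappa_a-1)\le\rho_a(1-1/\kappa_a)$, and similarly for $r_b$. Therefore **$\rho_a\rho_b\le1$ implies $\omega\le q_*$**.

The constant for matrices of rank at most $p$ will be

$$K_p(q)=\min\left\{K(q),\ \Big(\tfrac1{\sqrt{1-q}}+\kappa_a+\sqrt{\kappa_ap}\Big)\Big(\tfrac1{\sqrt{1-q}}+\kappa_b+\sqrt{\kappa_bp}\Big)\right\}.\tag{18}$$

**Proposition 1.** *Let $N,L\ge1$ be integers and $q=\omega^L$. For unit vectors $u,v$,*

$$\sum_{i\ge0}\|A^{N+iL}u\|\,\|B^{N+iL}v\|\le K(q)\,\omega^N.\tag{19}$$

*For real matrices $Y_0,Y_1,\ldots$ and $0\le m\le\infty$,*

$$\Big\|\sum_{i=0}^m\mathcal T^{N+iL}Y_i\Big\|\le K(q)\,\omega^N\sup_i\|Y_i\|.\tag{20}$$

*If all $Y_i$ equal one matrix of rank at most $p$, then $K(q)$ can be replaced by $K_p(q)$ in (20).*

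*Proof.* Let $s_t$ and $s_t'$ be given by Lemma 2(a) for $(A,u)$ and $(B,v)$. Put

$$\gamma_t=\sqrt{G_a(s_t)G_b(s_t')}\le1,\qquad \Pi_t=\prod_{i=1}^{t-1}\gamma_i.$$

By (14), (15) and $\Pi_{t+L}\le\gamma_t\Pi_t$,

$$\|A^tu\|\|B^tv\|\le K(q)\,\omega^t\Pi_t(1-q\gamma_t)\le K(q)\big(\omega^t\Pi_t-\omega^{t+L}\Pi_{t+L}\big).$$

The sum over $t=N,N+L,\ldots$ telescopes, which proves (19). Inequality (20) follows from (19), applied to $A^T$ and $B^T$, because

$$|u^T\mathcal T^t(Y)v|\le\|Y\|\,\|(A^T)^tu\|\,\|(B^T)^tv\|$$

for real unit vectors $u,v$.

Now let $Y=U\Sigma V^T$ be a thin SVD with at most $p$ columns. Lemma 3, applied to $A^T$ and $B^T$, gives

$$|u^T\mathcal T^t(Y)v|\le\|Y\|\,\|U^T(A^T)^tu\|\,\|V^T(B^T)^tv\|\le\|Y\|\,\omega^t(1+\beta_t)(1+\beta_t').$$

Sum over $t=N+iL$ and use the Cauchy–Schwarz inequality. By Minkowski's inequality,

$$\Big(\sum_{i\ge0}q^i(1+\beta_{N+iL})^2\Big)^{1/2}\le\frac1{\sqrt{1-q}}+\kappa_a+\sqrt{\kappa_ap},$$

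and the same holds for $\beta'$ with $\kappa_b$. This gives the second entry in (18). ∎

## 3 Error and residual estimates

We keep the notation $\theta_j=\kappa_a\kappa_b\omega^{2^j}$.

### 3.1 Estimation of the error

Proposition 1 with $N=2^k$ and $L=1$ bounds the tail of the series.

**Proposition 2.** *For $k\ge0$,*

$$\|X-X_k\|\le K_p(\omega)\,\omega^{2^k}\|EF^T\|.$$

We turn to the effect of the truncations.

**Proposition 3.** *Let $k\ge1$ and $p_j=\operatorname{rank}D_j$. For every iteration (7),*

$$\|X_k-\hat X_k\|\le d_k+\sum_{j=1}^{k-1}\Big(1+K_{p_j}(\omega^{2^j})\,\omega^{2^j}\Big)d_j.$$

*Suppose that the factors are truncated, and that $r_a\le1-1/\kappa_a$ and $r_b\le1-1/\kappa_b$, as happens under (2) when $\rho_a,\rho_b\le1$. Then also*

$$\|X_k-\hat X_k\|\le\sum_{j=1}^kd_j+\sum_{j=1}^{k-1}\theta_j\min\big\{d_j,\ (\|E\|+\|F\|)\,\mathrm{tol}_j\big\}.\tag{21}$$

*Proof.* Fix $j$ and put $L=2^j$. In (9), the term with $i=0$ has norm $d_j$. The terms with $i\ge1$ occur only for $j<k$, and Proposition 1 with $N=L$ bounds their sum. This proves the first estimate.

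Under the assumptions of (21) we have $\omega\le q_*$, so this sum has norm at most $\theta_jd_j$. It remains to prove the other alternative in the minimum. Since $Z_j^E(Z_j^E)^T\preceq M_j^E(M_j^E)^T$, induction gives

$$M_j^E(M_j^E)^T\preceq\sum_{t<L}A^tEE^T(A^t)^T,$$

and the analogous inequality holds for $M_j^F$. For real unit vectors $u,v$, put $a_t=\|(A^T)^tu\|$ and $b_t=\|(B^T)^tv\|$. By (8),

$$|u^T\mathcal T^{iL}(D_j)v|\le\mathrm{tol}_j\left[\|E\|\Big(\sum_{t=iL}^{(i+1)L-1}a_t^2\Big)^{1/2}b_{iL}+\|F\|\,a_{iL}\Big(\sum_{t=iL}^{(i+1)L-1}b_t^2\Big)^{1/2}\right].$$

By the Cauchy–Schwarz inequality, the sum over $i\ge1$ is at most

$$\mathrm{tol}_j\,(\|E\|+\|F\|)\Big(\sum_{t\ge L}a_t^2\Big)^{1/2}\Big(\sum_{t\ge L}b_t^2\Big)^{1/2}.$$

Apply (19) and (16) to the pair $(A^T,A^T)$, for which $r_a^2\le(1-1/\kappa_a)^2$. This gives $\sum_{t\ge L}a_t^2\le\kappa_a^2r_a^{2L}$. In the same way $\sum_{t\ge L}b_t^2\le\kappa_b^2r_b^{2L}$, and (21) follows. ∎

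Adding the two estimates gives the main result.

**Proposition 4.** *Let $A\in\mathcal C(\kappa_a,r_a)$, $B\in\mathcal C(\kappa_b,r_b)$ and $\omega=r_ar_b<1$. For $k\ge1$, every iteration (7) satisfies*

$$\|X-\hat X_k\|\le K_p(\omega)\,\omega^{2^k}\|EF^T\|+d_k+\sum_{j=1}^{k-1}\Big(1+K_{p_j}(\omega^{2^j})\,\omega^{2^j}\Big)d_j,$$

*where $p_j=\operatorname{rank}D_j$. If $\omega\le q_*$, and in particular if (2) holds with $\rho_a\rho_b\le1$, then (5) holds.*

**Remark 3.1.** Let $\rho_a\rho_b<1$, $\epsilon_a=1/(\rho_aC_a)$ and $\epsilon_b=1/(\rho_bC_b)$. The first term of (5) is the first term of (3) multiplied by

$$(1-\rho_a\rho_b)(1+\epsilon_a)(1+\epsilon_b)\big((1-\epsilon_a)(1-\epsilon_b)\big)^{2^k}.$$

This factor is less than $1-\rho_a\rho_b$ for every $k$, and it decays geometrically in $2^k$.

For comparison with (6), note that $K(\omega)<\kappa_a\kappa_b/(1-\omega)$. Indeed, the numerator in (15) is largest only at $(\kappa_a,\kappa_b)$, where the denominator equals one. Moreover, (18) gives $(1-\omega)K_p(\omega)\le1+o(1)$ as $\omega\to1$ with $p,\kappa_a,\kappa_b$ fixed.

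**Remark 3.2.** Estimate (5) gives a rule for the thresholds. If $\omega\le q_*$ and the product is truncated with $\tau_j=\varepsilon/(k(1+\theta_j))$, then $\|X_k-\hat X_k\|\le\varepsilon$. The thresholds may thus grow with $j$.

### 3.2 Sharpness of the error estimate

In the next proposition the parameters $\kappa_a,\kappa_b,r_a,r_b$ are fixed. Suprema are taken over all dimensions and all $A,B$ in the two classes. The right-hand side is arbitrary and nonzero unless its rank is restricted.

**Proposition 5.**

*(a) For $k\ge0$,*

$$\sup\frac{\|X-X_k\|}{\|EF^T\|}=K(\omega)\,\omega^{2^k}.$$

*If $\omega\le q_*$, the supremum is attained with $p=1$.*

*(b) Fix $j\ge1$ and either truncation rule. Over all $k>j$ and all thresholds for which $D_j$ is the only nonzero local error,*

$$\sup\frac{\|X_k-\hat X_k\|}{d_j}=1+K(\omega^{2^j})\,\omega^{2^j}.$$

*If $\omega^{2^j}\le q_*$, this value is attained for each $k>j$.*

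*(c) Let $\kappa_a=\kappa_b=\kappa$, and put $\nu=1/(1-\omega)$ and $\Phi=\max\{\nu,\ \kappa^2,\ \kappa\min(p,\nu)\}$. For $k\ge0$ and right-hand sides of rank at most $p$,*

$$\tfrac12\,\Phi\,\omega^{2^k}\le\sup\frac{\|X-X_k\|}{\|EF^T\|}\le9\,\Phi\,\omega^{2^k}.$$

*(d) Let $\omega\le q_*$ and $k\ge1$, and let the product be truncated with one threshold $\tau$ at all steps. Then*

$$\frac\tau5\Big(k+\sum_{j=1}^{k-1}\theta_j\Big)\le\sup\|X_k-\hat X_k\|\le\tau\Big(k+\sum_{j=1}^{k-1}\theta_j\Big).$$

*Proof.* The upper bounds in (a), (b) and (d) follow from Propositions 2 and 3.

For the lower bounds, let $A$ and $B$ be the shifts of Lemma 2(b), of order $\ell+1$, with parameters $s_t$ and $s_t'$. Put $\pi_0=1$ and

$$\pi_t=\omega^t\sqrt{\kappa_a\kappa_bs_ts_t'}\ \prod_{i=1}^{t-1}\sqrt{G_a(s_i)G_b(s_i')},\qquad 1\le t\le\ell.$$

Then $(\mathcal T^tY)_{00}=\pi_tY_{tt}$. The operator $\mathcal T$ is nilpotent and preserves diagonal matrices. For diagonal $Y$ and $\pi_i>0$,

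$$(\mathcal T^tY)_{ii}=\frac{\pi_{i+t}}{\pi_i}\,Y_{i+t,i+t},\tag{22}$$

which is read as zero if $i+t>\ell$. Parameters not specified below are equal to $1$. Write $N=2^k$.

(a) For $t\ge N$, let $(s_t,s_t')$ be a maximizer in (15) for $q=\omega$. Take $EF^T=I$. Then $(X-X_k)_{00}=\sum_{t=N}^\ell\pi_t$ is a geometric sum, which tends to $K(\omega)\omega^N$ as $\ell\to\infty$.

For the rank-one example, take $\ell=N$, $(s_N,s_N')=(\kappa_a,\kappa_b)$ and $E=F=e_N$. Then $X-X_k=\theta_ke_0e_0^T$, and (16) applies.

(b) Put $L=2^j$ and $\ell=N-1$. At the positive multiples of $L$, let $(s_t,s_t')$ be a maximizer in (15) for $q=\omega^L$. Take

$$EF^T=\Big(\sum_{t<L}\mathcal T^t\Big)^{-1}I,$$

so that $X_j=I$. Choose the thresholds so small before step $j$ that nothing is lost, and so large at step $j$ that everything is deleted. Then $D_j=I$, all other local errors vanish, and

$$(X_k-\hat X_k)_{00}=1+\sum_{i=1}^{N/L-1}\pi_{iL}.$$

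This tends to $1+K(\omega^L)\omega^L$ as $k\to\infty$. If $\omega^L\le q_*$, use the maximizer $(\kappa_a,\kappa_b)$. Then $\pi_L=\theta_j$, and equality holds for every $k>j$.

(c) If $p\le\nu$, then $K_p(\omega)\le(\sqrt\nu+\kappa+\sqrt{\kappa p})^2\le9\Phi$. If $p>\nu$, then (16) and (17) give $K(\omega)\le\max(\kappa^2,2\kappa\nu)\le2\Phi$. This proves the upper bound.

Three examples give the lower bound. The scalars $A=r_a$, $B=r_b$ give the ratio $\nu\omega^N$. The rank-one example in (a) gives $\kappa^2\omega^N$. Finally, let all parameters equal $1$, so that $\pi_t=\kappa\omega^t$ for $t\ge1$, and let $EF^T$ be the orthogonal projector onto the span of $e_N,\ldots,e_{N+p-1}$. The ratio is then at least

$$\kappa\,\omega^N\,\frac{1-\omega^p}{1-\omega}\ge(1-e^{-1})\,\kappa\min(p,\nu)\,\omega^N.$$

(d) Take $\ell=N-1$. Let either $(P,J)=(0,k)$, or $(P,J)=(2^J,J)$ with $1\le J<k$. If $P>0$, choose $s_P$ and $s_P'$ slightly below $\kappa_a$ and $\kappa_b$, so that $\pi_P$ is arbitrarily close to $\theta_J$. For $t>P$, choose $s_t=s_t'>0$ so small that $0<\pi_t<\pi_P/2$.

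Fix $\tau'\in(\tau/2,\tau)$. Let $EF^T$ be diagonal, with entries $\tau'\pi_P/\pi_t>\tau$ at the positions $t=P+2^{j-1}$, $1\le j\le J$, and zeros elsewhere. All iterates are diagonal and nonnegative, and truncation deletes the entries below $\tau$. By (22), entry $i$ of $\hat X_j$ vanishes if $EF^T$ vanishes at the positions $i,\ldots,i+2^j-1$.

It follows that entry $P+2^{j-1}$ is unchanged during the first $j-1$ steps. At step $j\le J$ it contributes exactly $\tau'$ to entry $P$. By induction that entry was zero, so it is deleted again. Hence $\hat X_J$ vanishes at every multiple of $2^J$, and later steps preserve this property. Thus

$$(\hat X_k)_{00}=0,\qquad (X_k)_{00}=J\tau'\pi_P.$$

Passing to the limit, we obtain $\sup\|X_k-\hat X_k\|\ge\tau\max(k,\Lambda)$, where $\Lambda=\max_{1\le J<k}J\theta_J$, and $\Lambda=0$ if $k=1$.

It remains to bound $\sum_{j<k}\theta_j$. If $J$ is the last index below $k$ with $\omega^{2^J}\ge1/2$, the terms up to $J$ sum to at most $J\kappa_a\kappa_b\le2\Lambda$. The other terms decrease at least by a factor of two at each step, so they sum to at most $2\Lambda$. Hence $k+\sum_{j<k}\theta_j\le5\max(k,\Lambda)$. ∎

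**Remark 3.3.** In the rank-one example of (a), the Krylov space $\operatorname{range}(E,AE,\ldots,A^{2^k-1}E)$ is orthogonal to $e_0$, whereas $X_{00}=\theta_k$. For $\omega\le q_*$, therefore, no approximation with columns in this space has a smaller worst-case error than $X_k$. This includes the Galerkin and minimal residual approximations.

**Remark 3.4.** Parts (a) and (b) use different examples, and we do not claim that all terms of (5) are attained at once. The examples in (b) and (d) do not restrict $p$. Bordering them with zero blocks makes $p/n$ as small as desired.

### 3.3 Estimation of the residual

Let $\Gamma_k=EF^T+A\hat X_kB^T-\hat X_k$. In [2, Proposition 4] the propagated error $\mu_k$ is multiplied by $1+\|A\|\|B\|$. The next estimate involves only the local errors.

**Proposition 6.** *For $k\ge1$,*

$$\|\Gamma_k\|\le\theta_k\|EF^T\|+\big(1+K(\omega)\omega\big)\sum_{j=1}^kd_j.$$

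*Proof.* By (9),

$$\Gamma_k=\mathcal T^{2^k}(EF^T)+\sum_{j=1}^k\ \sum_{i<2^{k-j}}\big(\mathcal T^{i2^j}-\mathcal T^{i2^j+1}\big)D_j.$$

By (13), the first term has norm at most $\theta_k\|EF^T\|$. For fixed $j\ge1$, the exponents in the inner sum are distinct. Separate the exponent zero and apply (20) with $N=L=1$, taking each $Y_i$ from $\{0,D_j,-D_j\}$. ∎

For $\omega\le q_*$, the factor is $1+\kappa_a\kappa_b\omega$. This is the largest value of $1+\|A\|\|B\|$ over the two classes.

## 4 Restarting the low-rank approximation

The restarted method of [2, Section 4] uses a truncated residual as its next right-hand side. Put $R_0=EF^T$. Cycle $i$ applies $k_i$ steps of (7) to $R_{i-1}$, with local errors $D_{i,j}$, and returns $Y_i$. It then sets

$$R_i=R_{i-1}-(I-\mathcal T)Y_i-\Theta_i,$$

where $\Theta_i$ is the discarded part of the residual. The approximation after $m$ cycles is $Y_1+\cdots+Y_m$.

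**Proposition 7.** *Let $N_i=2^{k_i}$, and let $\bar d_j$ be the largest $\|D_{i,j}\|$ over the cycles $i\le m$ with $k_i\ge j$. Then*

$$\Big\|X-\sum_{i=1}^mY_i\Big\|\le K_p(\omega)\,\omega^{N_1+\cdots+N_m}\|EF^T\|+\big(1+K(\omega)\omega\big)\Big(\sum_{j=1}^{\max k_i}\bar d_j+\sum_{i=1}^{m-1}\|\Theta_i\|\Big).$$

*If all $k_i$ are equal, the coefficient of $\bar d_j$ can be replaced by $1+K(\omega^{2^j})\,\omega^{2^j}$.*

*Proof.* Put $\mathcal S=(I-\mathcal T)^{-1}$ and $\mathcal E_i=X-\sum_{l\le i}Y_l$. By (9),

$$Y_i=(I-\mathcal T^{N_i})\mathcal SR_{i-1}-\Xi_i,\qquad \Xi_i=\sum_{j=1}^{k_i}\ \sum_{l<N_i/2^j}\mathcal T^{l2^j}D_{i,j}.$$

The definition of $R_i$ gives $\mathcal SR_{i-1}=\mathcal E_{i-1}-\mathcal S\sum_{l<i}\Theta_l$. Hence

$$\mathcal E_i=\mathcal T^{N_i}\mathcal E_{i-1}+\Xi_i+\sum_{t<N_i}\mathcal T^t\sum_{l<i}\Theta_l.$$

With $n_i=N_{i+1}+\cdots+N_m$, this recursion has the solution

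$$\mathcal E_m=\mathcal T^{n_0}X+\sum_{i=1}^m\mathcal T^{n_i}\Xi_i+\sum_{l=1}^{m-1}\ \sum_{t<n_l}\mathcal T^t\Theta_l.$$

The first term is a tail of the series and is bounded by Proposition 1. In the second term, fix $j$. The exponents $n_i+l2^j$ of cycle $i$ lie in $[n_i,n_{i-1})$, so they are distinct over all cycles. We separate the exponent zero and apply (20) with $N=L=1$. If the $k_i$ are equal, all these exponents are multiples of $2^j$, and we may take $N=L=2^j$. In the last term, the inner sum for each $l$ is bounded in the same way, with $N=L=1$. ∎

The number of cycles therefore does not multiply the truncation errors made within the cycles. Only the discarded residuals add up in the bound.

## 5 Examples

The numbers below are evaluations of the formulas above.

**Example 1.** Let $\rho_a=\rho_b=0.99$ and $C_a=C_b=200$. Then $\kappa_a=\kappa_b=199$ and $r_a=r_b=0.985$. Table 1 compares the bounds for $\|X-X_k\|/\|EF^T\|$.

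| $k$ | from (3) | from (6) | exact worst case $\theta_k$ |
|---|---|---|---|
| 8 | $1.1\times10^{4}$ | $5.8\times10^{2}$ | $1.7\times10^{1}$ |
| 9 | $6.7\times10^{1}$ | $2.5\times10^{-1}$ | $7.5\times10^{-3}$ |
| 10 | $2.3\times10^{-3}$ | $4.8\times10^{-8}$ | $1.4\times10^{-9}$ |

Table 1: Bounds for the tail (Example 1)

**Example 2.** Let $\kappa_a=\kappa_b=10$ and $\omega=0.9999$. The constant in (6) is $10^6$. The optimal constant for unrestricted rank is $K(\omega)\approx1.0\times10^5$. For $p=1$ we have $K_1(\omega)\approx1.3\times10^4$, while scalar matrices already require $10^4$.

**Example 3.** Proposition 2 of the preprint [2] asserts that

$$\|X_k-\hat X_k\|\le\mu_k\le\delta_k+c_k\delta_{k-1}.$$

Here $c_k$ is a product of two norms, each of which is at most $\sqrt2$ when $\|A\|,\|B\|\le1$. This inequality omits the earlier truncations, and it can fail.

Let $A=B=\operatorname{diag}(A_1,A_2)$, with both blocks of order larger than $2^k$. Let $A_1$ be half the forward shift, and let $A_2$ be diagonal with distinct entries in $[0.999,0.9995]$. Take $E=F=\operatorname{diag}(f,w/10)$, where $f$ is the first coordinate vector and $w$ is a unit vector without zero entries. No deflation occurs in the Arnoldi process.

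With $\mathrm{tol}_j=1/5$, the second block is deleted at step 1 and never returns. All retained singular values are at most one. Thus $\delta_j\le0.44$ and $\delta_k+c_k\delta_{k-1}\le1.32$. However,

$$\|X_k-\hat X_k\|\ge\frac1{100}\sum_{t<2^k}(w^TA_2^tw)^2\ge\frac1{100}\sum_{t<2^k}0.999^{2t}>4\qquad(k\ge10).$$

The same lower bound holds for $\|X-\hat X_k\|$. With $\rho_a=\rho_b=0.9999$ we have $C_a,C_b\le2500$ for every $k$, so (3) with this bound on $\mu_k$ also fails for large $k$.

Replacing $\delta_{k-1}$ by $\mu_{k-1}$ gives a valid recursion, in which the factors $c_j$ of successive steps multiply. In Proposition 3 each local error carries a single factor.

## 6 Conclusions

Under a resolvent or numerical radius bound for each coefficient, the function $K$ gives both the worst tail of the squared Smith method and the worst amplification of one truncation, over all dimensions and ranks. When $\rho_a\rho_b\le1$ it equals $(1+\rho_aC_a)(1+\rho_bC_b)$, and the rate is $(\rho_a-1/C_a)(\rho_b-1/C_b)$. For a right-hand side of fixed rank and $\kappa_a=\kappa_b=\kappa$, the tail constant has the order of $\kappa^2+1/(1-\omega)$ plus at most $\kappa p$, so the effects of nonnormality and slow decay add instead of multiplying.

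The analysis does not include rounding errors. The exact constant for fixed rank when $\omega>q_*$ remains to be determined.
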